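# The Price of Adversarial Robustness in Partial Monitoring Is Logarithmic in the Number of Competitive Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic partial monitoring game, the benchmark for regret is $\Gamma\ln T$, where $\Gamma$ is the Graves–Lai constant of the instance. We ask how closely an algorithm can approach this benchmark if it must also have low regret on every outcome sequence. The answer depends on the number $m$ of *competitive* arms, those that cannot be ruled out by feedback from the optimal arm alone. We give one algorithm with near-minimax adversarial regret whose stochastic regret is $O(1)$ if $m=0$, is $(1+o(1))\Gamma\ln T$ if $m=1$, and is asymptotically at most $(\ln m+2\ln\ln m+O(1))\,\Gamma\ln T$ in general. The leading factor $\ln m$ cannot be improved: on some instances, every algorithm with sublinear adversarial regret loses a factor arbitrarily close to $1+\frac12+\dots+\frac1m$. For classical bandits with finitely many reward values, the algorithm attains the exact Lai–Robbins constant together with $O(\sqrt{KT})$ adversarial regret.

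## 1 Introduction

**Partial Monitoring.** A learner repeatedly pulls one of $K$ arms. Its reward and its feedback are known functions of a hidden outcome. When outcomes are chosen by an adversary, the minimax regret of a finite game has order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [3, 17]. When outcomes are i.i.d., Komiyama, Honda and Nakagawa [14] proved a lower bound $\Gamma\ln T$ of Graves–Lai type [8] and attained it under regularity conditions. Their algorithm comes with no adversarial guarantee. Whether such a guarantee is compatible with the constant $\Gamma$, or even with a universal multiple of it, has remained open.

**Related Work.** Bubeck and Slivkins [4] introduced *best-of-both-worlds* algorithms, which perform well in both regimes. For partial monitoring, the best results are due to Tsuchiya, Ito and Honda [20, 21] and Tsuchiya and Ito [22]. They reach $O(\log T)$ stochastic regret, with a coefficient built from inverse gaps and game-dependent factors. That coefficient stays positive when $\Gamma=0$. For linear bandits, Lee et al. [18] obtain a bound of order $\Gamma\log^2T$ together with a high-probability adversarial guarantee. For classical bandits with small gaps, [24, 11] come within a factor of about two of the Lai–Robbins constant [15].

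Bounded regret in purely stochastic models is studied in [16, 12, 25] and by Gupta, Joshi and Yağan [9]. From [9] we use pseudo-gaps, competitive arms, and the argument of Lemma 1(i).

Several other ingredients have precedents. Our certificates extend the dual form of the minimum divergence of Honda and Takemura [10]. Our update is Kelly betting [13], and it resembles log-barrier mirror descent [23]. Dann, Wei and Zimmert [6] wrap an adversarial algorithm around a candidate arm. Auer and Chiang [2] use past negative regret to pay for late detection of a change, and they prove lower bounds by changing the distribution on geometrically growing windows.

**Main Contributions.** We determine, to leading order, the worst-case factor by which robustness inflates $\Gamma$. It is $(1+o(1))\ln m$ as the number $m$ of competitive arms grows. Section 3 presents the algorithm CertBet, which needs neither the horizon nor $m$. Section 4 shows that it has bounded regret at every instance with a unique optimal arm where any robust algorithm does. It also shows that CertBet loses nothing when $m=1$, and gives matching upper and lower bounds on the factor for large $m$.

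**Applications.** The model covers posted pricing with finitely many valuations, finite feedback-graph problems, and bandits whose arms share a finite latent variable [9]. In pricing, for example, the sales at a good price may already prove that some other prices are worse. A seller using CertBet then stops testing those prices, apart from $o(\log T)$ rounds, and keeps a regret guarantee even if the buyers are not i.i.d.

## 2 Problem Formulation

### 2.1 Game Model and Regret Definitions

Let $\mathcal X$ be a finite set of outcomes. Arm $k\in[K]$ has a known reward function $g_k:\mathcal X\to[0,1]$ and a known signal function $\sigma_k$ on $\mathcal X$. In round $t$ the learner pulls $A_t$, earns $g_{A_t}(x_t)$, and observes only $\sigma_{A_t}(x_t)$. Algorithms may randomize and do not know the horizon.

We assume *global observability*: every difference $g_a-g_b$ can be written as $\sum_k e_k\circ\sigma_k$ for some real functions $e_k$. This holds whenever each arm reveals its own reward.

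**Definition 1 (Regret).** The worst-case regret is
$$\mathrm{Reg}^{\rm adv}(T)=\max_{x_1,\dots,x_T}\ \max_b\ \mathbb E\sum_{t\le T}\big(g_b(x_t)-g_{A_t}(x_t)\big).$$
An algorithm is *robust* if $\mathrm{Reg}^{\rm adv}(T)=o(T)$. For i.i.d. outcomes with law $p$, let $\mu_k(p)=\mathbb E_p g_k$ and $\Delta_k=\max_b\mu_b(p)-\mu_k(p)$. The stochastic regret is $\mathrm{Reg}_p(T)=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

Throughout, $p$ has a unique optimal arm $a$. We write $p_k$ for the law of $\sigma_k(X)$ when $X\sim p$.

**Definition 2 (Pseudo-Gap and Competitive Arms).** For $b\ne a$, let
$$v^0_b(y)=\min\{g_a(x)-g_b(x):\sigma_a(x)=y\},\qquad \tilde\Delta_b=\mathbb E_{p_a}v_b^0 .$$
Arm $b$ is *competitive* if its pseudo-gap $\tilde\Delta_b$ is negative. The competitive arms form a set $\mathcal C$ of size $m$. We call $p$ *regular* if $v_b^0=0$ holds $p_a$-almost surely whenever $\tilde\Delta_b=0$.

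When signals equal rewards, $\tilde\Delta_b$ is the pseudo-gap of [9]. The irregular $p$ lie in finitely many hyperplanes of the simplex.

**Definition 3 (Graves–Lai Constant).** Let $\Lambda_b=\{q: q_a=p_a,\ \mu_b(q)>\mu_a(q)\}$. A nonnegative vector $\eta=(\eta_k)_{k\ne a}$ *covers* $b$ if
$$\sum_{k\ne a}\eta_k\,\mathrm{KL}(p_k\|q_k)\ge1\quad\text{for all }q\in\Lambda_b,\tag{1}$$
with $0\cdot\infty=0$. Let $\Gamma_b$ be the infimum of $\sum_k\eta_k\Delta_k$ over the vectors that cover $b$. Let $\Gamma$ be the infimum over the vectors that cover every $b\ne a$.

Lemma 1 shows that $\Gamma$ is finite, and that $\Gamma=0$ exactly when $m=0$.

### 2.2 Certifying an Arm Against an Adversary: Intuition and Examples

**Example 1 (No Competitive Arm).** The inequality $g_a(x)-g_b(x)\ge v_b^0(\sigma_a(x))$ holds for every outcome. So a learner pulling $a$ can bound its regret to $b$ on any sequence by adding up the observed values of $v_b^0$. If these sums do not drift downward, it has no reason to explore.

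**Example 2 (One Competitive Arm).** Suppose arm $a$ always pays $\mu$ and arm $b$ pays $x\in\{0,1\}$, with mean $\mu'$ under $p$, where $0<\mu'<\mu<1$. Put $s=(\mu-\mu')/(\mu(1-\mu))$. Keep a wealth $G>0$, pull $b$ with probability $1/(sG)$, and after such a pull multiply $G$ by $1+s(\mu-x)$.

For every outcome, the expected change of $G$ is $\mu-x$. Since $G$ stays positive, the expected lead of $b$ over $a$ cannot exceed the initial wealth. Under $p$, each pull of $b$ adds $\mathrm{kl}(\mu',\mu)$ to $\ln G$ on average, while $\mathbb EG$ grows linearly in time. So $b$ is pulled about $\ln T/\mathrm{kl}(\mu',\mu)$ times, which is optimal.

**Example 3 (Many Competitive Arms).** Suppose each pull of a probe arm gives strong evidence against one of $m$ arms, chosen at random. In a stochastic world all past evidence counts, so each arm gets one piece per $m$ probes in the long run. Against an adversary, every arm needs *recent* evidence. The learner must complete a coupon collection again and again, at about $m\ln m$ probes each time.

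## 3 CertBet: The Proposed Algorithm

### 3.1 Certificates for a Leader

In this section $a$ denotes any candidate arm, called the *leader*, and $v_b^0$ is defined relative to it.

**Definition 4 (Certificate).** A certificate for $a$ against $b$ consists of weights $\eta_k\ge0$ and functions $u_k>-1$ for $k\neq a$, a function $v$, and a number $\kappa\ge1$, such that
$$\sum_{k\ne a}\eta_k\,u_k(\sigma_k(x))+v(\sigma_a(x))\le\kappa\,\big(g_a(x)-g_b(x)\big)\quad\text{for every }x\in\mathcal X.\tag{2}$$
Write $\nu[F(u)]=\sum_{k\ne a}\eta_k\,\mathbb E_{p_k}F(u_k)$. The certificate is *sound* under $p$ if
$$\nu[\ln(1+u)]\ge1,\qquad \nu\Big[\frac u{1+u}\Big]\ge0,\qquad \mathbb E_{p_a}v\ge0.\tag{3}$$

Condition (2) does not involve $p$, and it provides the adversarial guarantee. Condition (3) controls the amount of exploration under $p$. The *trivial* certificate $\eta=0$, $v=v_b^0$, $\kappa=1$ always satisfies (2).

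### 3.2 Plans and Their Cost

Set $\varepsilon(0)=1$, and $\varepsilon(c)=162c^2e^{-c}$ for $c\ge1$.

**Definition 5 (Plan).** A plan for a leader $a$ and a set $S\not\ni a$ consists of a baseline $c\in\{0\}\cup[1,\infty)$ and a certificate $(\eta^b,u^b,v_b,\kappa_b)$ for each $b\in S$. The remaining arms $b\ne a$ receive trivial certificates. The plan is sound if its certificates for $S$ are sound. Its cost is
$$\sum_{k\ne a}\Delta_k\Big(c\max_{b\in S}\eta_k^b+\varepsilon(c)\sum_{b\in S}\eta_k^b\Big),\tag{4}$$
where an empty maximum is zero. The plan has *size $j$* if $c,\ \eta_k^b,\ |v_b|,\ \kappa_b\le j$ and $1/j\le1+u_k^b\le j$.

The first term of (4) pays for exploration shared by all arms of $S$. The second pays for extra exploration when the wealth held against one arm runs low.

### 3.3 Alternating Robust and Certified Phases

Let $\mathcal B$ be an algorithm that, given a horizon $n$, has worst-case regret at most $Bn^\alpha$, where $\frac12\le\alpha<1$. Fact 4 supplies one. Fix a switch $\lambda\in\{0,1\}$, and put $\ell(t)=1+\ln(1+t)$.

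---

**Algorithm 1: CertBet.** For stages $j=1,2,\dots$, set $\beta=8^j$ and do the following. Each stage discards all earlier data.

1. **Robust phase.** Run a fresh copy of $\mathcal B$ with horizon $K\cdot64^j$.
2. **Sampling phase.** Pull each arm $8^j$ times to obtain empirical signal laws $\hat p_k$. Estimate the mean of each $g_b-g_1$ using a fixed representation $\sum_k e_k\circ\sigma_k$. Let $\hat a$ be an empirically best arm and let $\hat\Delta_k$ be the estimated gaps. Put $S=\{b\ne\hat a:\mathbb E_{\hat p_{\hat a}}v_b^0<-1/j\}$.
3. **Planning.** Consider the plans of size $j$ for $(\hat a,S)$ whose certificates for $S$ satisfy each inequality of (3) under $\hat p$ with margin at least $1/j$. This set is compact. Choose a member that minimizes (4) with $\hat\Delta$ in place of $\Delta$. If the set is empty, end the stage.
4. **Deadline.** Draw $U_j$ uniformly from $\{j^2,\dots,j^2+2j\}$. Set $D=\lfloor\exp(2^{U_j})\rfloor$ if $S\neq\emptyset$, and $D=\infty$ otherwise.
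5. **Certified phase.** Set $G_b=\beta$ for $b\in S$, set $V_b=0$ for $b\ne\hat a$, and set $N=0$. For $t=0,1,2,\dots$:
   - Compute $r_b=\max\{c/(t+\beta),\,1/G_b\}$ for $b\in S$, and $\pi_k=\max_{b\in S}\eta_k^br_b$ for $k\ne\hat a$.
   - End the stage if $t\ge D$ or if one of three alarms occurs:
     - (A1) $\sum_{k\ne\hat a}\pi_k>1$;
     - (A2) $V_b<-\beta-2\lambda\sqrt{t\,\ell(t)}$ for some $b$;
     - (A3) $N>2^j\ell(t)^2$.
   - Pull $k\ne\hat a$ with probability $\pi_k$, and $\hat a$ with the remaining probability. Observe the signal $y$.
   - If $\hat a$ was pulled, add $v_b(y)$ to each $V_b$.
   - If $k\ne\hat a$ was pulled, add $1$ to $N$. Then, for each $b\in S$, add $u_k^b(y)/r_b$ to $G_b$ with probability $\eta_k^br_b/\pi_k$.

---

Each wealth $G_b$ stays positive, because $u_k^b>-1$ and $1/r_b\le G_b$. The deadlines make the algorithm keep improving its plan. They are random so that no fixed horizon is likely to fall just after an expensive restart.

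## 4 Regret Analysis and Bounds

All proofs are in the appendices.

### 4.1 Instance-Dependent Bounds

In Theorems 1 and 2, either $\lambda=1$ and $p$ is arbitrary, or $\lambda=0$ and $p$ is regular.

**Theorem 1 (No Competitive Arms).** If $m=0$, then CertBet satisfies $\sup_T\mathrm{Reg}_p(T)<\infty$.

**Theorem 2 (Upper Bound with Competitive Arms).** If $m\ge1$, then CertBet satisfies
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_p(T)}{\ln T}\le\bar\Gamma:=\min\Big\{\sum_{b\in\mathcal C}\Gamma_b,\ \rho(m)\,\Gamma\Big\},\qquad\text{where } \rho(m)=\inf_{c\in\{0\}\cup[1,\infty)}\big(c+m\,\varepsilon(c)\big).$$

Taking $c=0$ gives $\rho(1)=1$. For $m\ge3$, taking $c=\ln m+2\ln\ln m$ gives
$$\rho(m)\le\ln m+2\ln\ln m+O(1),$$
with an absolute constant. The factor does not depend on the gaps, the signals or the number of outcomes.

The next theorem shows that the classical lower bound [8, 14] follows from robustness alone, without the usual consistency assumption.

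**Theorem 3 (Lower Bound at Every Instance).** Every robust algorithm satisfies $\liminf_T\mathrm{Reg}_p(T)/\ln T\ge\Gamma$.

**Theorem 4 (The Harmonic Factor Is Unavoidable).** Let $m\ge2$, $\delta>0$ and $H_m=\sum_{i\le m}1/i$. There is a game with $m+2$ arms whose signals equal their rewards, and a law $p$ with $m$ competitive arms, such that every robust algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_p(T)}{\ln T}\ge(H_m-\delta)\,\Gamma .$$

**Remark 1.** By Theorems 1 and 3, a robust algorithm can have bounded regret at $p$ if and only if $m=0$. By Theorems 2 and 4, the worst-case price of robustness lies between $H_m$ and $\rho(m)$. Both are $(1+o(1))\ln m$.

### 4.2 Worst Case Bound on Regret

**Theorem 5 (Worst Case Regret).** With an absolute implied constant, CertBet satisfies
$$\mathrm{Reg}^{\rm adv}(T)=O\big(BT^\alpha+\sqrt{KT}+\lambda\sqrt T\ln T\big).$$

**Remark 2.** With $\lambda=0$, the minimax orders $\sqrt T$ and $T^{2/3}$ are both preserved. Taking $\lambda=1$ covers the irregular instances too. It preserves the order $T^{2/3}$ and costs a logarithm in $\sqrt T$ games.

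**Remark 3 (Classical Bandits).** Let $\mathcal X=\mathcal Y^K$ for a finite set $\mathcal Y\subset[0,1]$, and let $g_k(x)=\sigma_k(x)=x_k$. Then $v_b^0(y)=y-\max\mathcal Y\le0$, so every $p$ is regular. The marginal of arm $b$ can be changed alone, so (1) constrains only $\eta_b$. Hence $\Gamma=\sum_b\Gamma_b$, which is the constant of [15, 5]. Take $\lambda=0$ and let $\mathcal B$ be the $O(\sqrt{Kn})$ algorithm of [1]. CertBet then has $O(\sqrt{KT})$ worst-case regret and stochastic regret $(\Gamma+o(1))\ln T$.

## 5 Concluding Remarks

Robustness costs nothing asymptotically when at most one arm is competitive, or when sharing exploration among competitive arms brings no saving. Otherwise it can cost a factor $\ln m$, and to leading order it never costs more. Our stochastic bounds are asymptotic and assume a unique optimal arm. We have not optimized the lower-order terms or the running time of the planning step. The exact best constant of a robust algorithm at a general instance with $m\ge2$ remains open.

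## References

1. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
2. P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT 2016.
3. G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Math. Oper. Res., 2014.
4. S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT 2012.
5. A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. Adv. Appl. Math., 1996.
6. C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT 2023.
7. A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res., 2019.
8. T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
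9. S. Gupta, G. Joshi, O. Yağan. Correlated multi-armed bandits with a latent random source. arXiv:1808.05904.
10. J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT 2010.
11. S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT 2022.
12. K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. NeurIPS 2020.
13. J. L. Kelly. A new interpretation of information rate. Bell Syst. Tech. J., 1956.
14. J. Komiyama, J. Honda, H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. NeurIPS 2015.
15. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
16. T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. NeurIPS 2014.
17. T. Lattimore, C. Szepesvári. *Bandit Algorithms*, Chapter 37. Cambridge University Press, 2020.
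18. C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML 2021.
19. M. Sion. On general minimax theorems. Pacific J. Math., 1958.
20. T. Tsuchiya, S. Ito, J. Honda. Best-of-both-worlds algorithms for partial monitoring. arXiv:2207.14550.
21. T. Tsuchiya, S. Ito, J. Honda. Exploration by optimization with hybrid regularizers: logarithmic regret with adversarial robustness in partial monitoring. arXiv:2402.08321.
22. T. Tsuchiya, S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. arXiv:2405.20028.
23. C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.
24. J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
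25. Minimum information for bounded regret: greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808.

## Appendix A. Standard Results

**Fact 1 (Hoeffding and Ville).** A nonnegative supermartingale started at $z$ reaches $z'$ with probability at most $z/z'$. Let $Z_n$ be a sum of $n$ i.i.d. variables in $[-M,M]$ with mean $\mu\ge0$. Then, for $y>0$,
$$\Pr(Z_n\le-y)\le e^{-y^2/(2nM^2)},\qquad \Pr(\exists n: Z_n\le-y)\le e^{-2\mu y/M^2}.$$

**Fact 2 (Minimax theorem [19]).** Let $\mathcal J(q,z)$ be real and continuous, convex in $q$ on a compact convex set, and concave in $z$ on a convex set. Then $\min_q\sup_z\mathcal J=\sup_z\min_q\mathcal J$.

**Fact 3 (Chain rule and data processing; see [7]).** Let $P$ and $Q$ be environments with independent outcomes. Suppose they agree outside a finite set $I$ of rounds, and use the laws $p$ and $q$ on $I$. Let $N_k(I)$ count the pulls of $k$ in $I$. For every $[0,1]$-valued function $Z$ of the learner's history,
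$$\sum_k\mathbb E_PN_k(I)\,\mathrm{KL}(p_k\|q_k)\ge\mathrm{kl}(\mathbb E_PZ,\mathbb E_QZ).$$
The binary divergence satisfies $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$.

**Fact 4 (Classification [3, 17]).** The minimax regret of a globally observable finite game at horizon $n$ is $0$, $\Theta(\sqrt n)$ or $\Theta(n^{2/3})$.

## Appendix B. Lemmas Used in the Proofs of Theorems 1, 2, 3 and 5

Write $d_b=g_a-g_b$ and $\bar\Lambda_b=\{q:q_a=p_a,\ \mathbb E_qd_b\le0\}$. The symbol $\mathrm{poly}(j)$ denotes a polynomial in $j$ whose coefficients depend only on the game.

**Lemma 1.**

(i) $\Lambda_b\ne\emptyset$ if and only if $b$ is competitive.

(ii) For competitive $b$, condition (1) is unchanged if $\Lambda_b$ is replaced by $\bar\Lambda_b$. It is also unchanged if $\Lambda_b$ is restricted to those $q$ for which every $\mathrm{KL}(p_k\|q_k)$ is finite.

(iii) If $m\ge1$, then $0<\Gamma<\infty$.

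*Proof.* (i) To minimize $\mathbb E_qd_b$ subject to $q_a=p_a$, move the mass of each level set of $\sigma_a$ to a minimizer of $d_b$ on that set. The minimum is $\tilde\Delta_b$.

(ii) For any $q'$ we have $\mathrm{KL}(p_k\|(1-s)q_k+sq'_k)\le\mathrm{KL}(p_k\|q_k)-\ln(1-s)$. For the first claim, mix $q\in\bar\Lambda_b$ with some $q'\in\Lambda_b$. For the second, mix $q\in\Lambda_b$ with $q'=p$, which makes all divergences finite. In both cases the mixture lies in $\Lambda_b$ for small $s>0$. Let $s\to0$.

(iii) Some $q\in\Lambda_b$ has all divergences finite, and all gaps $\Delta_k$ with $k\neq a$ are positive. So $\Gamma>0$. If $q_k=p_k$ for all $k$, global observability gives $\mathbb E_qd_b=\Delta_b>0$. Hence the lower semicontinuous function $\sum_{k\ne a}\mathrm{KL}(p_k\|q_k)$ is positive on the compact set $\bar\Lambda_b$, and so is bounded away from zero there. A large constant vector therefore covers every $b$. ∎

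**Lemma 2 (Existence of certificates).** Suppose $b$ is competitive and $\eta/(1+\delta)$ covers $b$ for some $\delta>0$. Then some certificate with weights $\eta$ satisfies all three inequalities of (3) strictly.

*Proof.* For a law $q$ on $\mathcal X$, functions $u_k>-1$ and $v$, and a number $\kappa\ge0$, let
$$\mathcal J=\nu[\ln(1+u)]+\mathbb E_{p_a}v-\mathbb E_q\Big[\sum_k\eta_k\,u_k\circ\sigma_k+v\circ\sigma_a-\kappa d_b\Big].$$
The supremum over $(v,\kappa)$ is infinite unless $q\in\bar\Lambda_b$. Maximizing signal by signal gives
$$\sup_{u_k}\big(\mathbb E_{p_k}\ln(1+u_k)-\mathbb E_{q_k}u_k\big)=\mathrm{KL}(p_k\|q_k).$$
So $\min_q\sup\mathcal J\ge1+\delta$ by Lemma 1(ii). By Fact 2, some $(u,v,\kappa)$ has $\min_q\mathcal J>1$. Adding a constant to $v$ does not change $\mathcal J$, so we may assume that the maximum of the bracket over $x$ is zero. Then the inequality in (2) holds, and $\nu[\ln(1+u)]+\bar v>1$, where $\bar v=\mathbb E_{p_a}v$.

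Let $E=\sum_k\eta_k$, which is positive. Integrating (2) against any $q\in\bar\Lambda_b$ gives $\bar v<E$. For $\theta>0$, the substitution
$$1+u\mapsto\theta(1+u),\qquad v\mapsto\theta v-(\theta-1)E,\qquad\kappa\mapsto\theta\kappa$$
preserves (2). It adds $E\ln\theta$ to $\nu[\ln(1+u)]$ and turns $\bar v$ into $E-\theta(E-\bar v)$. The sum of the two new quantities is largest at $\theta=E/(E-\bar v)$, where the second is zero and so the first exceeds $1$. A slightly smaller $\theta$ gives $\nu[\ln(1+u)]>1$ and $\bar v>0$.

Now $F(s)=\nu[\ln(1+su)]$ is concave, with $F(0)=0$ and $F(1)>1$. Choose $s\in(0,1)$ with $1<F(s)<F(1)$. Concavity gives $F'(s)>0$, that is, $\nu[su/(1+su)]>0$. Multiplying $(u,v,\kappa)$ by $s$ preserves (2) and makes (3) strict. Finally, integrating (2) against $p$ gives $\kappa\Delta_b\ge\nu[u]\ge\nu[\ln(1+u)]>1$, so $\kappa\ge1$. ∎

For the rest of this appendix, condition on the past at the start of a certified phase in stage $j$. Fix $n\ge1$, and let $\tau$ be the smaller of $n$ and the length of the phase. No alarm occurred before the last round played, so after $\tau$ rounds
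$$V_b\ge-\beta-j-2\lambda\sqrt{\tau\ell(\tau)},\qquad N\le1+2^j\ell(\tau)^2.\tag{5}$$

**Lemma 3 (Every plan is safe).** For every outcome sequence and every arm $b$,
$$\mathbb E\sum_{t<\tau}\big(g_b(x_t)-g_{A_t}(x_t)\big)\le2\beta+j+(j+1)\,\mathbb EN+2\lambda\,\mathbb E\sqrt{\tau\ell(\tau)}.$$

*Proof.* The left side is at most $\mathbb EN+\mathbb E\sum_{t<\tau}(g_b-g_{\hat a})(x_t)$. This settles the case $b=\hat a$.

For $b\in S$, the wealth $G_b$ is updated through arm $k$ with probability $\eta_k^br_b$. Its conditional expected increment is therefore $\sum_k\eta_k^bu_k^b(\sigma_k(x_t))$. Since $G_b$ starts at $\beta$ and stays positive, the sum of these terms over $t<\tau$ has expectation at least $-\beta$. For $b\notin S$ these terms are zero.

Also, $\sum_{t<\tau}v_b(\sigma_{\hat a}(x_t))\ge V_b-jN$. Now sum (2) over $t<\tau$, and use (5) and $\kappa_b\ge1$. ∎

The next lemma is the source of the factor $\ln m$. It will show that a baseline $c$ makes the extra exploration for each arm exponentially small in $c$, uniformly over sound certificates.

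**Lemma 4 (A potential function).** Let $c\ge1$. Let $\nu$ be a finitely supported measure on $(-1,\infty)$ with $\nu[\ln(1+u)]\ge1$ and $\nu[u/(1+u)]\ge0$. For $W>0$, put $\omega=\min\{W,1\}$ and
$$\mathcal LF(W)=-WF'(W)+\frac c\omega\,\nu\big[F(W+\omega u)-F(W)\big].$$
There is a convex, continuously differentiable $\Phi$ on $(0,\infty)$ with
$$0\le-W\Phi'(W)\le120c,\qquad \mathcal L\Phi(W)\le162ce^{-c}-\frac{\mathbb 1\{W<1\}}W .$$

*Proof.* We combine two functions. We repeatedly use $e^{-z}\le1/(1+z)$ for $z>-1$.

*Step 1: a mixture of exponentials.* The function $\psi(\theta)=\nu[1-e^{-\theta u}]$ is concave and vanishes at zero, so $\psi(\theta)/\theta$ is nonincreasing. For $0<\theta\le1$,
$$\frac{\psi(\theta)}\theta\ge\nu\Big[\frac u{1+\theta u}\Big]\ge\nu\Big[\frac u{1+u}\Big]\ge0 .$$
Integrating the first inequality gives $\int_0^1\psi(\theta)\theta^{-1}d\theta\ge\nu[\ln(1+u)]\ge1$. Define
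$$w(\theta)=\exp\Big(-c\int_\theta^1\frac{\psi(y)}y\,dy\Big),\qquad h(W)=\int_0^1(e^{-\theta W}-1)\frac{w(\theta)}\theta\,d\theta .$$
Then $w$ is nondecreasing on $[0,1]$, with $w(0)\le e^{-c}$, $w(1)=1$ and $w'(\theta)=cw(\theta)\psi(\theta)/\theta$. The function $h$ is convex, with $0\le-Wh'\le1$, and
$$\mathcal Lh(W)=\int_0^1e^{-\theta W}w(\theta)\Big(W-c\,\frac{\psi(\theta\omega)}{\theta\omega}\Big)d\theta .$$
Since $\psi(\theta\omega)/(\theta\omega)\ge\psi(\theta)/\theta$, for all $W>0$ we have
$$\mathcal Lh(W)\le\int_0^1e^{-\theta W}(Ww-w')\,d\theta=w(0)-e^{-W}\le e^{-c}-e^{-W}.\tag{6}$$
For $W<1$, we can instead use $e^{-\theta W}\ge1/e$ and $w(\theta)\ge w(\theta W)$ in the negative term. This gives
$$\mathcal Lh(W)\le1-\frac1e\int_0^1w'(\theta W)\,d\theta=1-\frac{w(W)-w(0)}{eW}.\tag{7}$$

*Step 2: a barrier.* Let $\phi(W)=1-\ln W$ for $W\le1$, and $\phi(W)=e^{1-W}$ for $W\ge1$. This function is convex and continuously differentiable. It satisfies $0\le-W\phi'\le1$ and $\phi(z)\le1/z$.

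Suppose $W\ge1$. We claim that $\phi(W+u)\le\phi(W)/(1+u)$. If $z=W+u\ge1$, this is $e^{-u}\le1/(1+u)$. If $z<1$, then $1+u=z-(W-1)\le z(2-W)\le ze^{1-W}$, and the claim follows from $\phi(z)\le1/z$. Since $\nu[u/(1+u)]\ge0$, we get
$$\mathcal L\phi(W)\le We^{1-W}\qquad(W\ge1).\tag{8}$$

Now suppose $W<1$. Put $\xi(u)=\ln(1+u)-\frac u{1+u}\ge0$ and $\bar u=\min\{u,1/W-1\}$. Then
$$\phi(W)-\phi(W(1+u))-\frac u{1+u}\ge\xi(\bar u).$$
This is an equality if $z=W(1+u)\le1$. If $z>1$, the left side is at least $-\ln W-(1-W)/z\ge\xi(1/W-1)$. Therefore
$$\mathcal L\phi(W)\le1-\frac{cY}W,\qquad\text{where }Y=\nu\Big[\frac u{1+u}\Big]+\nu[\xi(\bar u)]\ge0.\tag{9}$$

*Step 3: comparing the two drifts.* Let $W\le\frac12$, and put
$$\zeta(u)=\int_W^1\Big(\frac{1-e^{-\theta u}}\theta-\frac u{1+u}\Big)d\theta .$$
If $u\le1$, then $\bar u=u$. Using $\xi'(y)=y/(1+y)^2$,
$$\zeta(u)\le\frac{u^2}{1+u}=\int_0^u(2+y)\,\xi'(y)\,dy\le3\xi(u).$$
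If $u>1$, then $\xi(\bar u)\ge\xi(1)>2/11$, and
$$\zeta(u)\le\int_W^1\min\{u,1/\theta\}\,d\theta\le1+\ln(1+\bar u)\le2+\xi(\bar u)\le12\xi(\bar u).$$
It follows that
$$1-w(W)\le c\int_W^1\frac{\psi(\theta)}\theta\, d\theta=c\Big((1-W)\,\nu\Big[\frac u{1+u}\Big]+\nu[\zeta]\Big)\le12cY.\tag{10}$$

*Step 4: combining.* Let $F=6h+24\phi$. For $W\le\frac12$, inequalities (7), (9) and (10) give
$$\mathcal LF\le30-\frac{2(1-w(0))}W\le30-\frac1W.$$
For $\frac12<W<1$, (7) and (9) give $\mathcal LF\le30\le32-1/W$. For $W\ge1$, (6) and (8) give $\mathcal LF\le6e^{-c}+66We^{-W}$.

Set $\Phi=F+90c\,h$, and apply (6) to the added term. For $W<1$ we have $90ce^{-W}>32$, so $\mathcal L\Phi\le90ce^{-c}-1/W$. For $1\le W\le c$ we have $66We^{-W}\le90ce^{-W}$, and for $W>c$ we have $66We^{-W}\le66ce^{-c}$. So $\mathcal L\Phi\le162ce^{-c}$ for all $W\ge1$. Finally, $-W\Phi'\le30+90c\le120c$. ∎

**Lemma 5 (Exploration under a sound plan).** Suppose the outcomes are i.i.d. with law $p$, the leader is $\hat a=a$, and the plan is sound. Then
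$$\mathbb E\sum_{t<\tau}\Delta_{A_t}\le\mathrm{cost}\cdot\ell(n)+\mathrm{poly}(j)\,(1+\ln\ell(n)),\qquad \mathbb EN\le\mathrm{poly}(j)\,\ell(n).$$

*Proof.* Write $s_t=t+\beta$. We have $\sum_{t<n}1/s_t\le\ell(n)$ and
$$\pi_k\le\frac c{s_t}\max_b\eta_k^b+\sum_b\eta_k^b\Big(r_b-\frac c{s_t}\Big).$$
So both claims follow once we show, for each $b\in S$, that
$$\mathbb E\sum_{t<\tau}\Big(r_b-\frac c{s_t}\Big)\le\varepsilon(c)\,\ell(n)+\mathrm{poly}(j)\,(1+\ln\ell(n)).\tag{11}$$
Let $G_t$ be the value of $G_b$ after $t$ rounds.

*Case $c=0$.* An update multiplies $G_t$ by $1+u$. So $\ln G_t$ has conditional drift $r_b\,\nu[\ln(1+u)]\ge r_b$. The drift of $G_t$ is $\nu[u]\le Kj^2$. By Jensen's inequality,
$$\mathbb E\sum_{t<\tau}r_b\le\ln(\mathbb EG_\tau/\beta)\le\ln(1+Kj^2n),$$
which gives (11).

*Case $c\ge1$.* Put $W_t=cG_t/s_t$ and $\omega_t=\min\{W_t,1\}$, so that $r_b=c/(s_t\omega_t)$. Put $W_t^+=cG_{t+1}/s_t$. This equals $W_t+\omega_tu$ after an update and $W_t$ otherwise. Take $\Phi$ from Lemma 4 and let $\chi(W)=-W\Phi'(W)$. Then
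$$\mathbb E\big[\Phi(W_t^+)-\Phi(W_t)\mid\text{past}\big]=\frac{\mathcal L\Phi(W_t)-\chi(W_t)}{s_t}.$$
Since $W_t^+=W_{t+1}(1+1/s_t)$, convexity gives $\Phi(W_{t+1})-\Phi(W_t^+)\le \chi(W_{t+1})/s_t$. Summation by parts gives $\sum_{t<\tau}(\chi(W_{t+1})-\chi(W_t))/s_t\le120c$. Adding over $t<\tau$, we obtain
$$\mathbb E\sum_{t<\tau}\frac{\mathbb 1\{W_t<1\}}{s_tW_t}\le162ce^{-c}\ell(n)+120c+\mathbb E\big[\Phi(W_0)-\Phi(W_\tau)\big].$$
Here $W_0=c\in[1,j]$, and each update raises $W$ by at most $j$. So $W_\tau\le j(1+N)$, and $\Phi(W_0)-\Phi(W_\tau)\le120c\ln(j(1+N))$. By (5), this is at most $\mathrm{poly}(j)(1+\ln\ell(n))$. Finally, $r_b-c/s_t\le c\,\mathbb 1\{W_t<1\}/(s_tW_t)$, which gives (11). ∎

## Appendix C. Proofs of the Instance-Dependent Upper Bounds (Theorems 1 and 2)

Under $p$, the stages can be generated as independent experiments and then concatenated. Constants in this appendix may depend on $p$ and on the game.

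Let $\mathcal G_j$ be the event that $\|\hat p_k-p_k\|_1\le2^{-j}$ for all $k$ in stage $j$. Hoeffding's inequality and a union bound over sets of signals give
$$\Pr(\mathcal G_j^c)\le K2^{|\mathcal X|}\exp(-2^{j-1}).\tag{12}$$
Let $f_j$ be the probability that $\mathcal G_j$ fails, that no plan is found, or that an alarm occurs in stage $j$. Put $\bar\Gamma=0$ when $m=0$.

**Lemma 6 (Typical stages).** There are an index $j_0$ and numbers $\gamma_j$ with $\limsup_j\gamma_j\le\bar\Gamma$ such that the following holds on $\mathcal G_j$ for all $j\ge j_0$: $\hat a=a$, $S=\mathcal C$, and a sound plan of cost at most $\gamma_j$ is chosen. Moreover, $f_j\to0$.

*Proof.* On $\mathcal G_j$, the gaps are estimated to within $O(2^{-j})$ and the pseudo-gaps to within $2^{-j}$. So $\hat a=a$ and $S=\mathcal C$ for large $j$.

The quantities in (3) and (4) are estimated to within $\mathrm{poly}(j)2^{-j}$, uniformly over plans of size $j$. For large $j$, every plan admitted in step 3 is therefore sound, and has $\mathbb E_{p_a}v_b\ge1/(2j)$ for $b\in S$. Conversely, any fixed plan that satisfies (3) strictly is admitted for all large $j$. The chosen plan then costs at most $o(1)$ more than that fixed plan.

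Lemma 2 supplies two kinds of strict plans. Taking $c=0$ and each $\eta^b$ nearly optimal for $\Gamma_b$ gives cost arbitrarily close to $\sum_b\Gamma_b$. Taking all $\eta^b$ equal and nearly optimal for $\Gamma$ gives cost arbitrarily close to $(c+m\varepsilon(c))\Gamma$. This proves the first claim.

By (12), it remains to bound the probabilities of the alarms on $\mathcal G_j$ for large $j$.

(A1) This alarm requires $G_b<Kj$ for some $b$. An update multiplies $G_b$ by $1+su$, where $s=1/(r_bG_b)\le1$. Convexity and (3) give
$$\nu\big[(1+su)^{-1}-1\big]\le s\,\nu\big[(1+u)^{-1}-1\big]\le0.$$
So $1/G_b$ is a supermartingale, and by Fact 1 the alarm has probability at most $K^2j/\beta$.

(A2) Along the pulls of $a$, each $V_b$ is a random walk with i.i.d. steps. For $b\in\mathcal C$, Fact 1 bounds the probability of the alarm by $e^{-\beta/j^3}$. If $\tilde\Delta_b>0$, the bound is $e^{-2\tilde\Delta_b\beta}$. If $\tilde\Delta_b=0$ and $p$ is regular, the walk stays at zero. If $\tilde\Delta_b=0$ and $\lambda=1$, the walk must be below $-2\sqrt{i\ln i}$ after some number $i>\beta$ of steps. This has probability at most $\sum_{i>\beta}i^{-2}\le1/\beta$.

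(A3) Group the times $t$ according to $\ell(t)\in[2^i,2^{i+1})$. Lemma 5 and Markov's inequality bound the probability of the alarm by
$$\sum_{i\ge0}\frac{\mathrm{poly}(j)\,2^{i+1}}{2^j4^i}=\mathrm{poly}(j)\,2^{-j}.$$

All these bounds tend to zero. ∎

**Lemma 7 (Atypical stages).** Conditionally on any result of the sampling phase, the expected regret under $p$ of the entire certified phase of stage $j$ is at most $2^{O(j^2)}$.

*Proof.* If $S=\emptyset$, then $N=0$. Otherwise the deadline and (5) give $N\le2^{O(j^2)}$. This settles the case $\hat a=a$.

Suppose $\hat a\ne a$, and let $R$ be the expected regret over the first $\tau$ rounds. Then $\Delta_{\hat a}\mathbb E\tau\le R+\mathbb EN$. Also, $2\sqrt{\tau\ell(\tau)}\le\Delta_{\hat a}\tau/2+O(1)$. Lemma 3 with $b=a$, averaged over the outcomes, now gives $R\le2^{O(j^2)}+R/2$. Since $R\le n$ is finite, $R\le2^{O(j^2)}$. Let $n\to\infty$. ∎

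By (12) and Lemma 7, the certified phases with $j<j_0$ or with $\mathcal G_j$ false contribute $O(1)$ expected regret in total. The robust and sampling phases of stage $j$ contribute $O(64^j)$ if the stage is reached.

**Proof of Theorem 1.** On $\mathcal G_j$ with $j\ge j_0$, the certified phase pulls only $a$ and has no deadline. So stage $j$ is reached with probability at most $\prod_{j_0\le i<j}f_i$. Since $f_i\to0$, the series $\sum_j64^j\prod_{j_0\le i<j}f_i$ converges. ∎

**Proof of Theorem 2.** Let $L=\ln T$, and let $P_j$ be the probability that stage $j$ starts within $T$ rounds. This event is independent of stage $j$ itself. Lemma 5 with $n=\min\{T,D\}$ and Lemma 6 give, for large $T$,
$$\mathrm{Reg}_p(T)\le O(1)+O(\ln L)\sum_jP_j64^j+\sum_{j\ge j_0}P_j\,\gamma_j\,\mathbb E\min\{L,2^{U_j}\}.\tag{13}$$

Define $J$ by $J^2\le\log_2L<(J+1)^2$, and let $z=\Pr(2^{U_J}\le L)$. A stage with $2^{U_j}>L$ has deadline at least $T$. Hence
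$$P_{J+1}\le z+f_J,\qquad P_j\le f_{J+1}\cdots f_{j-1}\quad(j\ge J+2).$$
Since $f_j\to0$, the first sum in (13) is $O(64^J)=\exp(O(\sqrt{\ln L}))$. Its contribution is $o(L)$.

The numbers $\gamma_j$ are bounded, and we split the last sum in (13) into three parts.

- For $j<J$, we have $\mathbb E2^{U_j}\le2^{(j+1)^2}/(2j+1)$. These terms total $O(2^{J^2}/J)=o(L)$.
- For $j=J$, we have $\mathbb E\min\{L,2^{U_J}\}\le(1-z)L+2L/(2J+1)$.
- For $j>J$, we have $\sum_{j>J}P_jL\le(z+o(1))L$.

Since $\sup_{j\ge J}\gamma_j\le\bar\Gamma+o(1)$, the total is at most $(\bar\Gamma+o(1))L$. ∎

## Appendix D. Lower Bound Proofs

For an integer $M\ge2$, let $I_i=(M^i,M^{i+1}]$. A robust algorithm has $\mathrm{Reg}^{\rm adv}(M^{i+1})\le M^i$ for all large $i$. By averaging, the same bound applies to random outcome sequences drawn independently of the learner.

**Proof of Theorem 3.** There is nothing to prove if $m=0$. Fix $b\in\mathcal C$ and $q\in\Lambda_b$ with all divergences finite. Let $b'$ be optimal under $q$, and put $\delta=\mu_{b'}(q)-\mu_a(q)>0$.

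Let the environment $Q$ use $p$ before $I_i$ and $q$ on $I_i$. At the end of $I_i$, its regret against $b'$ is at least $-M^i+\delta\,\mathbb E_QN_a(I_i)$. So $Z=N_a(I_i)/|I_i|$ satisfies $\mathbb E_QZ\le2/(\delta(M-1))$ for large $i$. Under $p$, robustness gives $\mathbb E_pZ\to1$ as $i\to\infty$.

Apply Fact 3 and add over the windows that end by time $T$. This gives
$$\liminf_{T\to\infty}\sum_{k\ne a}\frac{\mathbb E_pN_k([T])}{\ln T}\,\mathrm{KL}(p_k\|q_k)\ge\frac{\ln(\delta(M-1)/4)}{\ln M}.$$
The right side tends to $1$ as $M\to\infty$.

Suppose $\liminf_T\mathrm{Reg}_p(T)/\ln T$ is finite. Take a subsequence that attains it and along which $\mathbb E_pN_k([T])/\ln T\to\eta_k$ for every $k\ne a$. By the display and Lemma 1(ii), $\eta$ covers every $b$. So the limit $\sum_k\eta_k\Delta_k$ is at least $\Gamma$. ∎

**Proof of Theorem 4.** Let $p$ be uniform on $\mathcal X=[m]$, and let $0<\gamma<1/(2m)$. The arms are a safe arm $0$, the arms $b\in[m]$, and a probe $*$, with
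$$g_0(x)=1-\gamma,\qquad g_b(x)=\mathbb 1\{x\ne b\},\qquad g_*(x)=1-\gamma-\frac x{m(m+1)}.$$
Each arm's signal is its reward, so the probe reveals $x$. Arm $0$ is optimal. The probe has gap $\Delta=1/(2m)$, and each $b\in[m]$ has a larger gap. The competitive arms are exactly those in $[m]$, with $\Lambda_b=\{q:q(b)<\gamma\}$.

Every $q\in\Lambda_b$ has $\mathrm{KL}(p\|q)\ge\mathrm{kl}(1/m,q(b))\ge m^{-1}\ln(1/\gamma)-\ln2$. Putting all weight on the probe therefore gives, for small $\gamma$,
$$\Gamma\le\frac{m\Delta}{\ln(1/\gamma)-m\ln2}.\tag{14}$$

Take $M=1+\lceil\gamma^{-1}\ln(1/\gamma)\rceil$. Let $N$ be the number of rounds of $I_i$ in which arm $0$ is not pulled. Call the outcomes of those rounds the *coupons*.

Let the environment $Q_b$ use $p$ before $I_i$, and the uniform law on $[m]\setminus\{b\}$ on $I_i$. Under $Q_b$, arm $b$ earns $1$ throughout $I_i$. So the regret against $b$ at the end of $I_i$ is at least
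$$-M^i+\tfrac12\gamma|I_i|\,Q_b\big(N\le|I_i|/2\big).$$
For large $i$, it follows that $Q_b(N\le|I_i|/2)\le4/\ln(1/\gamma)$.

Fix the learner's random bits and the outcomes before $I_i$. The play on $I_i$ is then determined by the list of coupons. A possible list of $N$ coupons that avoids $b$ has probability $m^{-N}$ under $p$, and the larger probability $(m-1)^{-N}$ under $Q_b$. A union bound over $b$ gives
$$\Pr\nolimits_p\big(N\le|I_i|/2\text{ and some }b\text{ is not among the coupons}\big)\le\frac{4m}{\ln(1/\gamma)}.$$

Under $p$, the coupons, extended by fresh draws, are i.i.d. uniform. Let $\Theta$ be the number of them needed to see all $m$ values. Then $\mathbb E\Theta=mH_m$ and $\mathbb E\Theta^2<\infty$. Outside the event above, $N\ge\min\{\Theta,|I_i|/2\}$. By the Cauchy–Schwarz inequality,
$$\liminf_{i\to\infty}\mathbb E_pN\ge mH_m-e_\gamma,\qquad\text{where }e_\gamma=\sqrt{\frac{4m\,\mathbb E\Theta^2}{\ln(1/\gamma)}}.$$

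Each of these pulls costs at least $\Delta$. Adding over the windows and using (14),
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_p(T)}{\Gamma\ln T}\ge\Big(H_m-\frac{e_\gamma}m\Big)\frac{\ln(1/\gamma)-m\ln2}{\ln M}.$$
The right side does not depend on the algorithm, and it tends to $H_m$ as $\gamma\to0$. ∎

## Appendix E. Proof of the Worst Case Bound (Theorem 5)

We first note that the bound $Bn^\alpha$ for $\mathcal B$ holds on every prefix of a run with horizon $n$. To see this, extend the prefix by i.i.d. draws from its empirical distribution. The best arm on the prefix is optimal for these draws, so the expected regret against it does not decrease.

If $T\le64K$, the regret is at most $T\le8\sqrt{KT}$. Otherwise let $J$ be the largest integer with $K64^J\le T$. Within $T$ rounds, only the robust phases with $j\le J+1$ can start, and only the other phases with $j\le J$.

Fix an outcome sequence and an arm $b$, and condition on the past at the start of each phase. The robust phases contribute at most $\sum_{j\le J+1}B(K64^j)^\alpha=O(BT^\alpha)$. The sampling phases contribute at most $\sum_{j\le J}K8^j=O(\sqrt{KT})$.

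Let $\tau_j$ be the number of rounds of certified phase $j$ played by time $T$. By Lemma 3 and (5), the certified phases contribute at most
$$\sum_{j\le J}\Big(2\cdot8^j+j+(j+1)\big(1+2^j\ell(T)^2\big)\Big)+2\lambda\,\mathbb E\sum_{j\le J}\sqrt{\tau_j\,\ell(T)}.$$
Since $2^J\le T^{1/6}$, the first sum is $O(\sqrt T)$. Since $\sum_j\tau_j\le T$, the Cauchy–Schwarz inequality bounds the second term by $2\lambda\sqrt{JT\ell(T)}=O(\lambda\sqrt T\ln T)$. ∎
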